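\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{booktabs,mathtools,amssymb,amsthm,tcolorbox}
\usepackage[round,authoryear]{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\pairs}{\mathrm{PAIRS}}
\newcommand{\cons}{\mathrm{CONS}}
\newcommand{\av}{\mathrm{AV}}
\newcommand{\cc}{\mathrm{CC}}
\newcommand{\ejr}{\mathrm{EJR}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\BR}{\mathit{BR}}
\newcommand{\REP}{\mathit{REP}}
\newcommand{\bicri}{\textnormal{\textsc{BiCri-Voting}}}

\title{Short Proofs for Bridging in Participatory Budgeting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The bridging objectives PAIRS and CONS count the voter pairs that a set of
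funded projects connects, either directly or through other voters. Neoh,
Chooi, Satish and Laprevotte studied whether a given election has an outcome
meeting both a bridging guarantee and a representation guarantee. They showed
that this question is \(\Theta_2^P\)-complete for Approval Voting and
Chamberlin--Courant, and \(\Sigma_2^P\)-complete for Extended Justified
Representation. We give short proofs of both results. The first reads the
parity of a minimum vertex cover from the last unit of the budget. The second
counts the vertices and edges of a clique together. We also show that both
results hold for unit costs and exact guarantees, which answers a question
they left open. Finally, one shortest-path argument recovers their algorithms
for voter--candidate interval profiles and for profiles that are a few project
deletions away from this domain.
\end{abstract}

\section{Introduction}

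A community that divides a budget among public projects may want the funded
projects to give different groups something in common.
\citet{dong2025} proposed two ways to measure this for approval ballots. Join
two voters whenever they approve the same funded project. Then PAIRS is the
number of joined pairs, and CONS is the number of pairs linked by a path.

These bridging objectives can conflict with the usual goals of
representation: the Approval Voting (AV) score, the Chamberlin--Courant (CC)
score, and Extended Justified Representation (EJR). \citet{neoh2026} asked how
hard it is to tell whether such a conflict occurs in a given participatory
budgeting (PB) election. Their main result classifies all six pairings. The
problem is \(\Theta_2^P\)-complete with AV or CC, and \(\Sigma_2^P\)-complete
with EJR.

Both hardness proofs are long. For AV and CC, two MaxSAT instances are turned
into two coverage instances, which are then placed at different scales in one
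election. Seven lemmas prepare the instances and bound three optimum values
from both sides. For EJR, the proof uses calibrated fractional costs, voters
that equalize the degrees of a graph, and large voter blocks whose effect must
be estimated. Both constructions use unequal costs, and
\citet[Remark~5.3]{neoh2026} leave the unit-cost case open.

\subsection{Our Contribution}

In Section~\ref{sec:algorithms}, we derive the four algorithmic theorems of
\citet[Theorems~4.2, 4.4, 4.8 and~4.9]{neoh2026} from one shortest-path
computation. Its scores are exact at every step, so it needs neither an order
on the voters nor lower bounds on marginal gains.

In Section~\ref{sec:complexity}, which can be read independently, we give
short proofs of the classification. For AV and CC, the representation
guarantee only takes away one unit of budget. The remaining money buys a
vertex cover and then projects of cost two, so the lost unit matters exactly
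when the minimum cover has even size. This uses one graph and one exact
formula. For EJR, we simplify the original construction by treating vertices
as voters alongside edges. Deleting a vertex then affects a single such voter,
degrees play no role, and every project can cost one.

We also settle the unit-cost case. All six problems keep their complexity when
every project costs one and both guarantees are exact. For EJR this is part of
the short proof. For AV and CC it takes one more gadget, given in
Appendix~\ref{app:unit}.

\section{Related Work}

\paragraph{Bridging.}
\citet{dong2025} introduced PAIRS and CONS for committees, and
\citet{bielous2026} study a variant based on edge expansion. Our algorithm
rests on the observation that interval ballots become consecutive once
dominated candidates are removed \citep[Proposition~4.3]{dong2025}, which they
trace to \citet{elkind2024}. Storing the last project and the size of its
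component is also due to \citet{dong2025}. From \citet{neoh2026} we take the
ideas of minimizing cost for each score, removing dominated projects only
within an outcome, and tracking the components of the exceptional projects.

\paragraph{Hardness above NP.}
The only earlier proof of the classification that we know is that of
\citet{neoh2026}. We keep their device of forcing expenditure through cheap
projects with one supporter each. A hub voter that turns coverage into
connectivity appears in \citet[Theorem~4.2]{dong2025}. \citet{sonar2020} use a
minimum vertex cover together with candidates that fill the leftover seats to
prove \(\Theta_2^P\)-hardness for CC and Monroe committees. \citet{ai2026}
obtain the same two complexity classes for the existence of committees
satisfying two strengthenings of EJR.

\paragraph{Cliques and Coalitions.}
Our EJR reduction keeps the source problem and outline of \citet{neoh2026}:
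bridging forces some projects, the remaining budget deletes vertices, and a
surviving clique forms a violating coalition with a padding group. Encoding a
clique by non-incidence of edges and vertices goes back to
\citet{johnson1987}. Two voter groups served by separate funded projects
appear in the coNP-hardness proof for verifying EJR \citep{aziz2017}.
\citet{chaplick2025} use a similar tight count for defensive domination.

\section{Preliminaries}

\subsection{Participatory Budgeting}

An instance \(I\) has a set \(N\) of \(n\) voters, a set \(P\) of \(m\)
projects with positive rational costs, and a positive rational budget \(b\).
Voter \(i\) approves the set \(A_i\subseteq P\), and \(N_p\) is the set of
supporters of project \(p\). A \emph{private supporter} of \(p\) approves
nothing else. An outcome \(W\subseteq P\) is \emph{feasible} if its total cost
\(\cost(W)\) is at most \(b\).

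The instance is \emph{voter--candidate interval} (VCI) if each voter and
project \(z\) can be given an interval \([L_z,R_z]\) so that a voter approves
exactly the projects whose intervals meet hers \citep{godziszewski2021}. In
polynomial time one can find such intervals or decide that none exist
\citep{muller1997}.

\subsection{Objectives}

Let \(\Gamma_W\) be the graph on \(N\) in which two voters are adjacent if
they approve a common project of \(W\). Then \(\pairs(W)\) is the number of
edges of \(\Gamma_W\), and \(\cons(W)\) is the number of unordered voter pairs
that lie in a common component. The representation scores are
\[
 \av(W)=\sum_{p\in W}|N_p|
 \qquad\text{and}\qquad
 \cc(W)=\Bigl|\bigcup_{p\in W}N_p\Bigr|.
\]
None of the four scores decreases when a project is added. For a score \(f\),
let \(\OPT_f\) be its maximum over feasible outcomes. We say that \(W\)
\emph{achieves \(\alpha\)-\(f\)} if \(f(W)\ge\alpha\OPT_f\).

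A \emph{\(\beta\)-violation} for \(W\) is a nonempty coalition
\(S\subseteq N\) and a bundle \(T\subseteq\bigcap_{i\in S}A_i\) with
\[
 \cost(T)\le\beta\,\frac{|S|}{n}\,b
 \qquad\text{and}\qquad
 \cost(A_i\cap W)<\cost(T)\quad\text{for all }i\in S.
\]
An outcome with no such pair achieves \(\beta\)-EJR. We omit \(\beta\) when it
equals one.

\subsection{Complexity Classes}

The class \(\Theta_2^P\) consists of the problems decidable in polynomial time
with logarithmically many NP queries \citep{wagner1990}. The class
\(\Sigma_2^P\) consists of the problems of the form
\(\exists y\,\forall z\,\varphi(x,y,z)\), where \(y\) and \(z\) have
polynomial length and \(\varphi\) is decidable in polynomial time. Our
hardness proofs use only the following two classical results.

\begin{itemize}
\item \textsc{Odd Minimum Vertex Cover} asks whether the minimum size \(\tau\)
of a vertex cover of a given graph is odd. It is \(\Theta_2^P\)-complete
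\citep{wagner1987}.
\item \textsc{Clique Deletion} asks, for a graph \(G\) and positive integers
\(k,\ell\), whether deleting at most \(\ell\) vertices can destroy all cliques
of size \(k\). It is \(\Sigma_2^P\)-complete \citep{rutenburg1986}. A full
proof appears in \citet[Appendix~A]{chaplick2025}.
\end{itemize}

\section{Maximizing Bridging on Nearly Interval Profiles}
\label{sec:algorithms}

We treat VCI and nearly VCI instances together.

\begin{theorem}[\citealp{neoh2026}]\label{thm:algorithm}
Suppose we are given a set \(D\) of \(d\) projects whose deletion makes \(I\) a
VCI instance. Then \(\OPT_{\pairs}\) can be computed in time
\(2^d|I|^{O(1)}\), and \(\OPT_{\cons}\) in time \(|I|^{O(d+1)}\). In
particular, both take polynomial time on VCI instances.
\end{theorem}

\begin{proof}
Discard projects without supporters, and fix intervals for the voters and for
\(P\setminus D\). Write \(p\prec p'\) if \(L_p<L_{p'}\) and \(R_p<R_{p'}\).
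Incomparable projects have nested intervals, so if both are funded, dropping
the inner one leaves \(\Gamma_W\) unchanged. Hence some optimal outcome is
\(W=Y\cup C\), where \(Y\subseteq D\) and \(C\) is a \(\prec\)-chain. We try
all \(2^d\) choices of \(Y\).

If \(p\prec p'\prec p''\) and voter \(i\) approves \(p\) and \(p''\), then she
approves \(p'\), because \(L_{p'}<L_{p''}\le R_i\) and \(L_i\le R_p<R_{p'}\).
So when a project \(p\) is appended to a chain \(C\),
\begin{equation}\label{eq:last}
 \text{every supporter of \(p\) who approves a project of \(C\) approves its
 last project.}
\end{equation}

Call the projects of \(Y\) and the last project of \(C\), if there is one,
\emph{active}. The \emph{state} of \(C\) consists of its last project and the
score of \(W=Y\cup C\). For CONS it also lists the components of \(\Gamma_W\)
that contain the supporters of an active project. For each of them it records
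only its size and its active projects.

By~\eqref{eq:last}, the state of \(C\) and the project \(p\) determine the
state of \(C\cup\{p\}\). For PAIRS, the new edges are the pairs in \(N_p\)
that share no active project. For CONS, the supporters of \(p\) who approve no
active project were isolated. They now form one component with those listed
components in which some active project shares a supporter with \(p\). All
other components are unchanged.

The reachable states therefore form an acyclic digraph, in which appending
\(p\) is an arc of length \(\cost(p)\). Chains correspond to paths from the
state of the empty chain. We compute shortest paths and take the largest score
within distance \(b-\cost(Y)\). There are \(O(mn^2)\) states for PAIRS. For
CONS, each of the at most \(d+1\) active projects also has a component label
and a size, which multiplies the count by at most \(((d+1)n)^{d+1}\).
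\end{proof}

\begin{remark}
If \(D\) is not given, test all sets of projects in order of size. Both optima
are then found in time \(|I|^{O(d+1)}\), where \(d\) is the minimum number of
deletions needed to reach VCI.
\end{remark}

\section{Combining Bridging and Representation}
\label{sec:complexity}

We now turn to the joint problem, for a bridging objective
\(\BR\in\{\pairs,\cons\}\) and a representation objective
\(\REP\in\{\av,\cc,\ejr\}\).

\begin{tcolorbox}[title=\bicri]
\textbf{Input.} A PB instance and rational numbers \(\alpha,\beta\in[0,1]\).
\tcblower
\textbf{Question.} Does some feasible outcome achieve \(\alpha\)-\(\BR\) and
\(\beta\)-\(\REP\) at once?
\end{tcolorbox}

\begin{theorem}\label{thm:theta}
For either bridging objective and for \(\REP\in\{\av,\cc\}\), \bicri{} is
\(\Theta_2^P\)-complete.
\end{theorem}

\begin{theorem}\label{thm:sigma}
For either bridging objective and for \(\REP=\ejr\), \bicri{} is
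\(\Sigma_2^P\)-complete. Hardness holds even for unit costs and
\(\alpha=\beta=1\).
\end{theorem}

Apart from the restriction to unit costs, these are Theorems~5.1 and~5.2 of
\citet{neoh2026}.

\paragraph{Membership.}
We follow their argument. The four scores are polynomially bounded integers,
so binary search finds \(\OPT_{\BR}\) and \(\OPT_{\REP}\) with logarithmically
many NP queries. A last query asks for an outcome that meets both thresholds.
For EJR, the question is whether there is a feasible \(W\) such that, for all
feasible \(W'\) and all \((S,T)\), we have \(\BR(W)\ge\alpha\BR(W')\) and
\((S,T)\) is not a \(\beta\)-violation for \(W\).

\subsection{The Last Unit of Budget}

\begin{proof}[Proof of hardness in Theorem~\ref{thm:theta}]
Let \(G=(V,E)\) be a graph with \(r\ge1\) vertices and minimum vertex cover
size \(\tau\). Put \(J=3(r+|E|)\) and \(L=2J+1\). The voters are a hub \(h\),
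the edges of \(G\), and the private supporters listed below.
\begin{center}
\begin{tabular}{lcl}
\toprule
Projects & Cost & Supporters of each\\
\midrule
one for each \(v\in V\) & \(1\) & \(h\) and the edges at \(v\)\\
\(r\) fillers & \(2\) & \(h\) and one private supporter\\
\(L\) crumbs & \(1/L\) & one private supporter\\
\bottomrule
\end{tabular}
\end{center}
Set \(b=2r\), \(\alpha=1\) and \(\beta=1/2\). If \(\BR=\pairs\), add a project
of cost \(1/(2L)\) approved by exactly the edge voters, and raise the budget
by \(1/(2L)\). All other costs are multiples of \(1/L\), so the extra money
can buy nothing else. We may thus assume that this project is always funded,
and ignore its cost.

\emph{Representation takes one unit of budget.}
The projects other than crumbs have at most \(J\) approvals in total, so
\(L\le\OPT_{\REP}\le L+J<2L\). An outcome with all crumbs therefore achieves
\(\frac12\)-\(\REP\). An outcome with no crumb scores at most \(J<L/2\) and
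does not. Crumbs connect no voters, and the vertex projects and fillers have
integer costs. Hence the answer is yes exactly when \(\OPT_{\BR}\) can be
attained while spending at most \(2r-1\) on vertex projects and fillers.

\emph{Bridging can spare this unit exactly when \(\tau\) is odd.}
Let \(x\) be the degree of \(h\) in \(\Gamma_W\). It is the number of edges of
\(G\) covered by funded vertices plus the number of funded fillers. In the
respective constructions,
\[
 \cons(W)=\binom{x+1}{2}
 \qquad\text{and}\qquad
 \pairs(W)=\binom{|E|}{2}+x,
\]
and both increase strictly with \(x\). If at most \(B\in\{2r-1,2r\}\) is spent
on vertex projects and fillers, the largest possible value of \(x\) is
\begin{equation}\label{eq:parity}
 |E|+\Bigl\lfloor\frac{B-\tau}{2}\Bigr\rfloor .
\end{equation}
Indeed, a minimum vertex cover followed by fillers attains this value.
Conversely, if \(s\) funded vertices leave \(e\) edges uncovered, then
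\(s+e\ge\tau\), so \(x\le|E|-e+(B-s)/2\le|E|+(B-\tau)/2\). The values
of~\eqref{eq:parity} at \(B=2r-1\) and \(B=2r\) agree exactly when \(\tau\) is
odd.
\end{proof}

\subsection{Cliques as Coalitions}

We prove hardness in Theorem~\ref{thm:sigma}. Let \((G,k,\ell)\) be an
instance of \textsc{Clique Deletion}, with \(G=(V,E)\). The case \(k=1\) is
trivial. Otherwise we add isolated vertices until \(|V|\ge\ell\) and
\(t:=|V|-k\ge2\). We may then ask for a deletion set of size exactly \(\ell\).

\paragraph{Construction.}
Let \(Z=\{\{v\}:v\in V\}\cup E\) and \(s=\binom{k+1}{2}\). The reduction rests
on one count: a set of at most \(k\) vertices contains at most \(s\) members
of \(Z\), with equality exactly when it is a clique of size \(k\).

The \emph{core} voters are the members of \(Z\) and of a padding group \(Q\).
All other voters are private supporters. Every project costs one.
\begin{center}
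\begin{tabular}{llc}
\toprule
Projects & Core supporters of each & Private supporters of each\\
\midrule
\(u\) & \(Z\cup Q\) & at least \(2\)\\
\(a_1,\dots,a_{t-1}\) & \(Z\) & \(2\)\\
\(a'_1,\dots,a'_{t-1}\) & \(Q\) & \(2\)\\
\(p_v\) for \(v\in V\) & the voter \(\{v\}\) & \(1\)\\
\(\bar p_v\) for \(v\in V\) & \(Q\cup\{z\in Z:v\notin z\}\) & \(0\)\\
\bottomrule
\end{tabular}
\end{center}
Let \(F\) be the set of \(2t-1\) projects in the first three rows, and put
\[
 b=|F|+\ell,\qquad q=s+|Z|+2|F|+|V|,\qquad |Q|=(t+1)q-s>0 .
\]
With two private supporters for \(u\), there are at most \((t+2)q\le bq\)
voters. Give \(u\) more private supporters until \(n=bq\). A coalition \(S\)
can then afford a bundle \(T\) exactly when \(|S|\ge q|T|\).

For \(X\subseteq V\) with \(|X|=\ell\), write \(W_X=F\cup\{p_v:v\in X\}\).

\begin{lemma}\label{lem:optima}
For either bridging objective, the optimal outcomes are exactly the sets
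\(W_X\).
\end{lemma}

\begin{proof}
Let \(\lambda(p)\) be the number of private supporters of \(p\), and let
\(\mu(p)\) be the number of pairs in \(N_p\) that include a private supporter.
Every outcome satisfies
\[
 \cons(W)\le\binom{|Z\cup Q|+\sum_{p\in W}\lambda(p)}{2}
 \qquad\text{and}\qquad
 \pairs(W)\le\binom{|Z\cup Q|}{2}+\sum_{p\in W}\mu(p).
\]
Both are equalities if \(u\in W\), since \(u\) joins the whole core and every
project has a core supporter. The weights \(\lambda\) and \(\mu\) are at least
two on \(F\), one on each \(p_v\), and zero on each \(\bar p_v\). So among
feasible outcomes, each right-hand side is maximized exactly by the sets
\(W_X\), and these contain \(u\).
\end{proof}

\begin{lemma}\label{lem:violation}
The outcome \(W_X\) violates EJR if and only if \(G-X\) has a clique of size
\(k\).
\end{lemma}

\begin{proof}
The voters \(\{v\}\) with \(v\in X\) approve \(t+1\) funded projects. Every
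other core voter approves exactly \(t\). For \(K\subseteq V\), let
\(T_K=\{u\}\cup\{\bar p_v:v\notin K\}\), so that \(|T_K|=t+1+k-|K|\).

Suppose \(K\) is a clique of size \(k\) in \(G-X\). The coalition
\(Q\cup\{z\in Z:z\subseteq K\}\) has \((t+1)q\) members. Each approves all
\(t+1\) projects of \(T_K\) but only \(t\) funded projects. This is a
violation.

Conversely, let \((S,T)\) be a violation. Then \(T\) contains an unfunded
project. That project has at least \(|S|\ge q>2\) supporters, so it is some
\(\bar p_v\), and \(S\) lies in the core. It follows that \(|T|\ge t+1\) and
\(|S|\ge(t+1)q=|Q|+s\). Hence \(S\) contains at least \(s\) members of \(Z\).
It also meets \(Q\), since \(|S|>|Z|\).

Let \(K\) be the union of the members of \(S\cap Z\). Because \(S\) meets both
\(Z\) and \(Q\), common approval gives \(T\subseteq T_K\), and so
\(|K|\le k\). By the count above, \(K\) is a clique of size \(k\) and \(S\)
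contains every \(z\in Z\) with \(z\subseteq K\). Thus \(|T|=t+1\), and each
voter \(\{v\}\) with \(v\in K\) approves at most \(t\) funded projects. This
means that \(K\cap X=\emptyset\).
\end{proof}

By the two lemmas, some bridging optimum satisfies EJR exactly when
\((G,k,\ell)\) is a yes-instance. The election has polynomial size, so
Theorem~\ref{thm:sigma} follows. \qed

\subsection{Unit Costs}

The proof of Theorem~\ref{thm:theta} uses unequal costs, but the parity
argument does not depend on them.

\begin{theorem}\label{thm:unit}
For either bridging objective and for \(\REP\in\{\av,\cc\}\), \bicri{} remains
\(\Theta_2^P\)-complete for unit costs and \(\alpha=\beta=1\).
\end{theorem}

Each filler is replaced by four sets, of which an optimal outcome prefers to
buy one or three. The crumbs are replaced by one project that competes for the
last unit of budget. The proof is in Appendix~\ref{app:unit}.

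\section{Conclusion}

The complexity of combining bridging with representation follows from a parity
argument for AV and CC and from a count of vertices and edges for EJR. The
same classification holds for committee elections with exact guarantees. For
nearly interval profiles, one shortest-path computation handles both bridging
objectives. Its states for CONS store up to \(d+1\) component sizes, so it
does not answer the question of \citet{neoh2026} whether CONS is
fixed-parameter tractable in \(d\).

\begin{thebibliography}{99}

\bibitem[Ai and Tao(2026)]{ai2026}
Y.~Ai and B.~Tao.
Computational complexity of strong and average justified representation.
arXiv:2606.29643, 2026.

\bibitem[Aziz et~al.(2017)]{aziz2017}
H.~Aziz, M.~Brill, V.~Conitzer, E.~Elkind, R.~Freeman, and T.~Walsh.
Justified representation in approval-based committee voting.
\emph{Social Choice and Welfare}, 48(2):461--485, 2017.

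\bibitem[Bielous and Meir(2026)]{bielous2026}
G.~Bielous and R.~Meir.
Interlacing committees with edge-expansion.
arXiv:2611.25852, 2026.

\bibitem[Chaplick et~al.(2025)]{chaplick2025}
S.~Chaplick, G.~Gutowski, and T.~Krawczyk.
A note on the complexity of defensive domination.
In \emph{MFCS}, LIPIcs 345, article 35, 2025. arXiv:2504.14390.

\bibitem[Dong et~al.(2025)]{dong2025}
C.~Dong, M.~Bullinger, T.~W\k{a}s, L.~Birnbaum, and E.~Elkind.
Selecting interlacing committees.
In \emph{AAMAS}, pages 630--638, 2025.
Statement numbers refer to arXiv:2509.02519.

\bibitem[Elkind et~al.(2024)]{elkind2024}
E.~Elkind, P.~Faliszewski, A.~Igarashi, P.~Manurangsi, U.~Schmidt-Kraepelin,
and W.~Suksompong.
The price of justified representation.
\emph{ACM Transactions on Economics and Computation}, 12(3), 2024.

\bibitem[Godziszewski et~al.(2021)]{godziszewski2021}
M.~Godziszewski, P.~Batko, P.~Skowron, and P.~Faliszewski.
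An analysis of approval-based committee rules for 2D-Euclidean elections.
In \emph{AAAI}, 2021.

\bibitem[Johnson(1987)]{johnson1987}
D.~S. Johnson.
The NP-completeness column: An ongoing guide.
\emph{Journal of Algorithms}, 8(3):438--448, 1987.

\bibitem[M\"uller(1997)]{muller1997}
H.~M\"uller.
Recognizing interval digraphs and interval bigraphs in polynomial time.
\emph{Discrete Applied Mathematics}, 78:189--205, 1997.

\bibitem[Neoh et~al.(2026)]{neoh2026}
T.~Y. Neoh, J.~Chooi, A.~Satish, and A.~Laprevotte.
Bridging in participatory budgeting.
arXiv:2611.39111, 2026.

\bibitem[Rutenburg(1986)]{rutenburg1986}
V.~Rutenburg.
Complexity of generalized graph coloring.
In \emph{MFCS}, LNCS 233, pages 573--581, 1986.

\bibitem[Sonar et~al.(2020)]{sonar2020}
C.~Sonar, P.~Dey, and N.~Misra.
On the complexity of winner verification and candidate winner for multiwinner
voting rules.
In \emph{IJCAI}, 2020. arXiv:2004.13933.

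\bibitem[Wagner(1987)]{wagner1987}
K.~W. Wagner.
More complicated questions about maxima and minima, and some closures of NP.
\emph{Theoretical Computer Science}, 51:53--80, 1987.

\bibitem[Wagner(1990)]{wagner1990}
K.~W. Wagner.
Bounded query classes.
\emph{SIAM Journal on Computing}, 19(5):833--846, 1990.

\end{thebibliography}

\appendix
\section{Proof of Theorem~\ref{thm:unit}}\label{app:unit}

Only hardness remains. Let \(G=(V,E)\) have minimum vertex cover size
\(\tau\). We may assume that \(G\) has no isolated vertex and that
\(r=|V|\ge2\). Put \(b=3r\).

\paragraph{A coverage instance.}
The ground set \(U\) contains two copies of each edge. Each vertex gives the
set of copies of its edges. We add \(r\) disjoint gadgets. A gadget has six
elements \(x_1,x_2,x_3,y_1,y_2,y_3\) and four sets: \(\{y_1,y_2,y_3\}\) and
the three \emph{small} sets \(\{x_i,y_i\}\). Let \(f(j)\) be the largest
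number of elements covered by \(j\) of these \(5r\) sets. We claim that
\begin{equation}\label{eq:cover}
 f(j)=2|E|+\Bigl\lfloor\tfrac32\,(j+r-\tau)\Bigr\rfloor
 \qquad\text{for }j\in\{b-1,b\}.
\end{equation}

Within a gadget, the best coverage by \(i=0,1,2,3,4\) sets is \(0,3,4,6,6\).
This is at most \(\frac32(i+1)\), with equality for \(i\in\{1,3\}\) and a
shortfall of \(\frac12\) for \(i=2\). If \(s\) vertex sets leave \(e\) edges
uncovered, then \(s+e\ge\tau\), so they cover
\(2|E|-2e\le2|E|+\frac32(s-\tau)\) elements. Summing gives the upper bound
in~\eqref{eq:cover}. To attain it, take a minimum vertex cover. Since
\(r\le j-\tau\le3r\), the remaining sets can be distributed so that every
gadget gets one or three, except for at most one gadget that gets two.

By~\eqref{eq:cover}, the difference \(f(b)-f(b-1)\) is \(1\) if \(\tau\) is
odd and \(2\) if \(\tau\) is even.

\paragraph{The election.}
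Let \(M=|U|\) and \(H=2M(6M-1)\). The voters are the elements of \(U\), hub
voters \(h_1,\dots,h_H\), and \(6M\) further voters. Each set \(S\) becomes a
project approved by its elements and by the first \(H+2-|S|\) hub voters. This
is well defined because \(2\le|S|\le M\). One more project \(z\) is approved
by exactly the \(6M\) further voters, so it connects
\(\binom{6M}{2}=\frac32H\) pairs. All costs are one and the budget is \(b\).
Since the scores are monotone, it suffices to consider outcomes \(W\) with
exactly \(b\) projects.

\paragraph{Bridging optima.}
Such an outcome contains at least \(3r-1>2r\) sets, so it contains a small
set, which joins all hub voters. Let \(x(W)\) be the number of elements it
covers, and let \([z\in W]\) be one if \(z\in W\) and zero otherwise. Under
either objective, a covered element is connected to between \(H-M\) and \(H\)
hub voters. There are fewer than \(M^2\) pairs within \(U\). Hence
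\[
 \Bigl|\,\BR(W)-\binom H2-H\bigl(x(W)+\tfrac32[z\in W]\bigr)\Bigr|
 \le M^2<\frac H4 .
\]
The quantity \(x(W)+\frac32[z\in W]\) is a multiple of \(\frac12\), so every
bridging optimum maximizes it. Its maximum is
\(\max\{f(b),\,f(b-1)+\frac32\}\). Thus if \(\tau\) is odd, every bridging
optimum contains \(z\) and covers \(f(b-1)\) elements. If \(\tau\) is even, no
bridging optimum contains \(z\).

\paragraph{Representation optima.}
We have \(\cc(W)=H+x(W)+6M[z\in W]\) and \(x(W)\le M\). So the CC optima are
the outcomes that contain \(z\) and cover \(f(b-1)\) elements. A joint optimum
with CC therefore exists exactly when \(\tau\) is odd.

Every set project has \(H+2>6M\) supporters, so the AV optima are the outcomes
without \(z\). A joint optimum with AV therefore exists exactly when \(\tau\)
is even. For AV we first add a disjoint edge to \(G\), which changes the
parity of \(\tau\). In both cases we obtain a reduction from \textsc{Odd
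Minimum Vertex Cover}. \qed

\end{document}
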